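# The Spectral Gap of Genetic Operator MCMC: Building Blocks and an Exponential Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of reversible crossing-over on the spectral gap of Markov chain Monte Carlo (MCMC) is determined for finite targets that factorize over overlapping blocks along the chromosome. If parents are crossed frequently, at places where they agree, and the population is large enough, the gap per mutation step is essentially the gap that mutation has on *sums of block functions*. The population needed is polynomial in explicit parameters, among them the Poincaré constant of mutation on *products* of block functions. The proof rests on a formula for the large-population gap of a general reversible pair interaction. For sampling lazy walks of length $n$ on a fixed regular graph of degree at least 3 and girth at least 5, single-site updates need exponential time. With one-point crossing-over, two individuals suffice for polynomial time, and a polynomial population gives a relaxation time of exact order $n^3$ generations.

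## 1 Introduction

Lukka and Kujala [1] showed how to use crossing-over in MCMC without bias: a population is sampled from a power of the target, and the two offspring of a crossing are accepted or rejected as a pair. They proved that their algorithm, GO-MCMC, inherits the ergodicity properties of its mutation kernel. For the reason why it should be *faster*, they appealed to simulations and to the building block hypothesis [2], according to which recombination exploits targets that are assembled from short pieces. This leaves open which slow modes crossing-over removes, and how large the gain can be.

This article answers both questions for finite targets of the form $\pi(x)=\prod_t\psi_t(x_{B_t})$, where the blocks $B_t$ are overlapping intervals of the chromosome. Hard constraints are allowed, and mutation may be any lazy reversible kernel $P$. The gap of $P$ is the infimum of its Rayleigh quotient over all functions. Let $\mu_+$ be the infimum over the functions $\sum_tu_t(x_{B_t})$ only. For short blocks this is a small matrix eigenvalue problem.

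We prove that if parents are crossed where they agree, then the gap of GO-MCMC per mutation step never exceeds $\mu_+$. It comes arbitrarily close to $\mu_+$ when crossing-over is frequent and the population is large enough (Theorem 3.9). Thus crossing-over removes exactly those slow modes that are not sums over building blocks. The population needed is polynomial in $\log(1/\min\pi)$, the number of blocks, the inverse rates and accuracy, the inverse probabilities of the overlap values, and $1/\mu_\times$. Here $\mu_\times$ is the infimum of the same quotient over products of block functions. Some dependence on $\mu_\times$ is necessary.

The main step applies to every nonnegative definite reversible pair interaction on a finite space. Provided that a certain product constant $\lambda_\times$ is positive, the gap of the whole population converges to the gap of the linearized dynamics. It does so at a population size polynomial in $1/\lambda_\times$ and in the *logarithm* of $1/\min\pi$ (Theorem 3.6).

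The gain can be exponential. Consider uniformly random lazy walks on a fixed regular graph of degree at least 3 and girth at least 5. Single-site updates, with or without Metropolis coupling, have an exponentially small gap. With ordinary one-point crossing-over the gap is inverse polynomial for every population size from two upward (Theorem 5.4).

The following sections define the algorithm, prove the two general theorems, discuss earlier work, and analyze the model system.

## 2 The algorithm and its building blocks

Let $\pi$ be a positive distribution on a finite set $E$ with $d\ge2$ points. Mutation is a $\pi$-reversible kernel $P$. Recombination is a $\pi^{\otimes2}$-reversible kernel $R$ on $E^2$ that commutes with the exchange of its two arguments. Both are lazy, that is, they stay put with probability at least $1/2$. For a recombination rate $0<p_c<1$ and a population size $N\ge2$, put

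$$K=p_cR+(1-p_c)\,P\otimes P,\qquad h=I-K,\qquad H_N=\frac1{N-1}\sum_{i<j}h_{ij},\tag{1}$$

where $h_{ij}$ acts on individuals $i$ and $j$. We study the continuous-time chain with generator $-H_N$. Each individual is updated at rate one, so a unit of time is one generation. The population is unordered, and $\gamma_N$ denotes the spectral gap of $H_N$ on symmetric functions. Without crossing-over, $\gamma_N$ would be the gap of $P$.

The version in [1] updates all pairs of a random matching at once. Commuting operators $0\le A_j\le I$ satisfy $I-A_1\le I-\prod A_j\le\sum(I-A_j)$. Hence, for even $N$, the gap of that version lies between $2\gamma_N/N$ and $\gamma_N$.

We call the target *decomposable* if its points are strings $x=(x_1,\dots,x_n)$ and

$$\pi(x)=\prod_{t=1}^m\psi_t(x_{B_t}),\qquad\psi_t\ge0,\quad m\ge2.\tag{2}$$

Here the $B_t$ are intervals covering $\{1,\dots,n\}$, with strictly increasing left and right ends, and $E$ is the support of (2). The overlaps $S_t=B_t\cap B_{t+1}$ may be empty. Let $\sigma$ be the smallest positive probability of a value of any $x_{S_t}$.

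For such a target, $R$ is one-point crossing-over. With probability $1/2$ it picks $t<m$ uniformly and proposes to exchange the coordinates to the right of $B_t$. The offspring $x',y'$ are accepted with probability $\min\{1,\pi(x')\pi(y')/\pi(x)\pi(y)\}$. If the parents agree on $S_t$, this probability is one. *Matched* crossing-over is the variant that makes only these moves.

Write $\mathcal E_P(f)=\langle f,(I-P)f\rangle$, and define

$$\mu_+=\inf_{u=\sum_tu_t(x_{B_t})}\frac{\mathcal E_P(u)}{\operatorname{Var}u},\qquad\mu_\times=\inf_{\varphi=\prod_t\varphi_t(x_{B_t})}\frac{\mathcal E_P(\varphi)}{\operatorname{Var}\varphi},\tag{3}$$

the infima being over complex functions that are not constant on $E$. Both are at least the gap of $P$.

## 3 Mathematics of the spectral gap

Until Section 3.4, $K$ may be any reversible kernel on $E^2$ that commutes with the exchange and satisfies $0\le K\le I$. We show that an eigenfunction with a small eigenvalue must correlate with a product function, and then that an eigenfunction slower than the linearized dynamics cannot do so.

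### 3.1 Definitions

Functions are complex, and norms are those of $L^2$ of the appropriate power of $\pi$. Put $L=2+\log(1/\min\pi)$, so that $\log d\le L$. For symmetric $F$,

$$\langle F,H_NF\rangle=\tfrac N2\langle F,h_{12}F\rangle.\tag{4}$$

Write $(u\oplus u)(x,y)=u(x)+u(y)$, and let

$$\Lambda(u)=\tfrac12\langle u\oplus u,h(u\oplus u)\rangle,\qquad D(f)=\tfrac12\langle f\otimes f,h(f\otimes f)\rangle,$$

$$\lambda_+=\inf_u\frac{\Lambda(u)}{\operatorname{Var}u},\qquad\lambda_\times=\inf_{\|f\|=1}\frac{D(f)}{\operatorname{Var}f},$$

over nonconstant functions on $E$. The number $\lambda_+$ is the gap of the infinite-population dynamics linearized at $\pi$.

**Proposition 3.1** *We have $\lambda_\times\le\lambda_+\le1$ and $\gamma_N\le\min\{\lambda_+,N\lambda_\times\}$.*

*Proof.* Since $h$ annihilates constants, taking $f$ proportional to $1+su$ and letting $s\to0$ gives $\lambda_\times\le\lambda_+$. Also $h\le I$ gives $\lambda_+\le1$. By (4), the function $\sum_iu(x_i)$ has Rayleigh quotient $\Lambda(u)/\operatorname{Var}u$. The function $f^{\otimes N}$ has Dirichlet form $ND(f)$ and variance $1-(1-\operatorname{Var}f)^N\ge\operatorname{Var}f$. □

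Complex values are needed. Suppose that $K$ resamples a pair in $\mathbb Z_3^2$ uniformly given its sum. Then $\gamma_N=0$ and $\lambda_+>0$, and the only nonconstant zeros of $D$ are multiples of the two complex characters.

### 3.2 Slow eigenfunctions correlate with products

Assume $\lambda_\times>0$. As usual, $\operatorname{Ent}(g)=\mathbb E[g\log(g/\mathbb Eg)]$.

**Proposition 3.2** *For $k\ge2$ and symmetric $F\ge0$ on $E^k$,*

$$\operatorname{Ent}(F^2)\le\frac{2L}{\lambda_\times}\langle F,H_kF\rangle+\frac{2L^2}{\lambda_\times}\|F\|^2.$$

*Proof.* Let $\|F\|=1$, and let $(X_1,\dots,X_k)$ have density $F^2$. Given $z=(X_1,\dots,X_j)$, let $f_z^2$ and $G_z^2$ be the conditional densities of $X_{j+1}$ and of $(X_{j+1},X_{j+2})$, with $f_z,G_z\ge0$. Put $a_j=\mathbb E\operatorname{Ent}(f_z^2)\in[0,L]$. The chain rule gives $\operatorname{Ent}(F^2)=\sum_{j=0}^{k-1}a_j$.

Let $j\le k-2$. By exchangeability, $a_{j+1}-a_j$ is the mutual information of $X_{j+1}$ and $X_{j+2}$ given $z$. Relative entropy dominates the squared distance between square roots of densities, so

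$$\mathbb E\|G_z-f_z\otimes f_z\|^2\le a_{j+1}-a_j.$$

The value $G_z(x,y)$ is the norm $\|F(z,x,y,\cdot)\|$ divided by the square root of the density of $z$. The reverse triangle inequality, applied to each term of the Dirichlet form, therefore gives $\mathbb E\langle G_z,hG_z\rangle\le\langle F,h_{12}F\rangle$. Since $0\le h\le I$,

$$\lambda_\times\operatorname{Var}f_z\le D(f_z)\le\langle G_z,hG_z\rangle+\|G_z-f_z\otimes f_z\|^2.$$

Rothaus' lemma [3, Lemma 5.1.4] states that $\operatorname{Ent}(f^2)\le\operatorname{Ent}((f-\pi f)^2)+2\operatorname{Var}f$, and the right side is at most $L\operatorname{Var}f$. Hence

$$a_j\le(L/\lambda_\times)\bigl(\langle F,h_{12}F\rangle+a_{j+1}-a_j\bigr).$$

Sum over $j\le k-2$, and use $a_{k-1}\le L\le L^2/\lambda_\times$ and (4). □

The additive term does not grow with $k$, which is what the next step needs. Set

$$t_0=\frac L{2\lambda_\times}\log(NL),\qquad\beta=1+\frac{L^2}{\lambda_\times},\qquad M=2t_0+2\beta.$$

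For a unit symmetric function $F$ on $E^N$, let $\rho_k$ be the operator on $L^2(\pi^{\otimes k})$ with kernel $\int F(x,z)\overline{F(x',z)}\,\pi^{\otimes(N-k)}(dz)$. It is nonnegative, has trace one, and its range consists of symmetric functions.

**Proposition 3.3** *For $2\le k\le N$ and symmetric $G$ on $E^k$, we have $\|e^{-t_0H_k}G\|_\infty\le e^\beta\|G\|$. If $F$ is a unit symmetric eigenfunction of $H_N$ with eigenvalue at most one, then $\operatorname{Tr}\rho_k^2\ge e^{-M}$ for all $k\le N$.*

*Proof.* We follow Gross' argument, and may assume $G>0$. Put $G_t=e^{-tH_k}G$ and $q(t)=1+e^{2\lambda_\times t/L}$. The Stroock–Varopoulos inequality for reversible chains (see [4]) reads

$$\langle G^{q-1},H_kG\rangle\ge4(q-1)q^{-2}\langle G^{q/2},H_kG^{q/2}\rangle.$$

Together with Proposition 3.2 for $G_t^{q/2}$, it gives

$$\frac d{dt}\log\|G_t\|_q=\frac{q'q^{-2}\operatorname{Ent}(G_t^q)-\langle G_t^{q-1},H_kG_t\rangle}{\|G_t\|_q^q}\le\frac{2L^2}{\lambda_\times}\frac{q'}{q^2}.$$

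Thus $\|G_t\|_{q(t)}\le e^{\beta-1}\|G\|$. As $q(t_0)\ge NL$, we have $\|\cdot\|_\infty\le e\|\cdot\|_{q(t_0)}$ on $E^k$. This proves the first claim.

Equivalently, the transition densities of the unordered chain at time $t_0$ have norm at most $e^\beta$. So the trace of $e^{-2t_0H_k}$ on symmetric functions is at most $e^{2\beta}$. By (4), $\operatorname{Tr}(\rho_kH_k)\le k/N\le1$. The Jensen and Cauchy–Schwarz inequalities now give

$$e^{-t_0}\le\operatorname{Tr}(\rho_ke^{-t_0H_k})\le e^\beta(\operatorname{Tr}\rho_k^2)^{1/2}.$$

Finally, $\rho_0=1$ and $\operatorname{Tr}\rho_1^2\ge1/d\ge e^{-M}$. □

**Proposition 3.4** *Let $F$ be a unit symmetric function with $\operatorname{Tr}\rho_k^2\ge e^{-M}$ for all $k$, where $1\le M\le N/64$. Then some unit $f$ satisfies*

$$|\langle f^{\otimes N},F\rangle|^2\ge\exp\bigl(-6\sqrt{MN}\log(dN)\bigr).$$

*Proof.* Let $u_1,u_2,\dots$ be independent uniform unit vectors in $L^2(\pi)\cong\mathbb C^d$. Let $F^{(j)}$ be the contraction of $F$ with $u_1,\dots,u_j$ in its first $j$ arguments. It is symmetric in the others. We have $\mathbb E(uu^*)^{\otimes2}=(I+\mathrm{Swap})/(d(d+1))$, and therefore

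$$W_j:=\mathbb E\|F^{(j)}\|^4=\frac{Z_j}{(d(d+1))^j},\qquad Z_j=\sum_{S\subseteq\{1,\dots,j\}}\operatorname{Tr}\rho_{|S|}^2.$$

Let $\tau_j$ be the quantity $\operatorname{Tr}\rho_1^2$ for $F^{(j)}/\|F^{(j)}\|$. Let $\widetilde{\mathbb P}$ be the law of $u_1,\dots,u_j$ weighted by $\|F^{(j)}\|^4/W_j$. Averaging over $u_{j+1}$ alone gives $Z_{j+1}/Z_j=1+\widetilde{\mathbb E}\tau_j$.

Put $J=\lceil\sqrt{MN}\rceil$ and $\delta=4\sqrt{M/N}\le1/2$. Since $Z_0=1$ and $Z_J\ge2^Je^{-M}$, some $j<J$ has $Z_{j+1}/Z_j\ge2-2M/J$. For this $j$,

$$\widetilde{\mathbb P}(\tau_j<1-\delta)\le\tfrac12,\qquad\widetilde{\mathbb P}(\|F^{(j)}\|^4<W_j/4)\le\tfrac14.$$

Fix vectors avoiding both events. As $Z_j\ge1$, we get $\|F^{(j)}\|^2\ge(d+1)^{-J}$. The one-individual operator of the normalized $F^{(j)}$ has an eigenvalue at least $\tau_j\ge1-\delta$.

Expand the normalized $F^{(j)}$ in products of eigenvectors of that operator. The squared moduli of the coefficients form a distribution whose marginals have entropy at most $\delta\log(ed/\delta)\le\delta\log(dN)$. By subadditivity of entropy, one of them is at least $e^{-N\delta\log(dN)}$. So $F$ has the claimed overlap with some product $f_1\otimes\dots\otimes f_N$ of unit vectors.

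By Banach's theorem [5, 6], a symmetric multilinear form on a finite-dimensional complex Hilbert space attains its maximal modulus over unit vectors with all arguments equal. We may thus take $f_1=\dots=f_N$. □

### 3.3 Rates of convergence

**Proposition 3.5** *Let $N\ge100$, $0<\varepsilon<1$ and $\theta=\varepsilon^2\lambda_+^2/128$. Suppose that $F$ is a unit symmetric eigenfunction with mean zero and eigenvalue $\gamma\le(1-\varepsilon)\lambda_+$. Then every unit $f$ satisfies*

$$|\langle f^{\otimes N},F\rangle|^2\le3\exp(-\lambda_\times\theta N/2000).$$

*Proof.* Write $\Phi=f^{\otimes N}$, $v=\operatorname{Var}f$ and $D=D(f)\le1/2$.

*Case $v>\theta/4$.* The average $\bar K=I-2H_N/N$ of the operators $K_{ij}$ is nonnegative definite. For $T=\lfloor N/100\rfloor$ we have $(1-2\gamma/N)^T\ge1/2$, so $|\langle\Phi,F\rangle|^2\le2\langle\Phi,\bar K^T\Phi\rangle$.

Express $\bar K^T$ as the mean of a product over $T$ independent random pairs. Each pair disjoint from all the others contributes a factor $1-2D\in[0,e^{-2D}]$. The remaining pairs together contribute a factor of modulus at most one.

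Let $Z$ count the pairs that meet an earlier pair. Each does so with conditional probability at most $4T/N\le1/25$, and at least $T-3Z$ pairs are disjoint from all the others. Since $e^{6D}-1\le40D$,

$$\langle\Phi,\bar K^T\Phi\rangle\le e^{-2DT}\bigl(1+(e^{6D}-1)/25\bigr)^T\le e^{-2DT/5}\le e^{-DN/500}.$$

As $D\ge\lambda_\times\theta/4$, the claim follows.

*Case $v\le\theta/4$.* In each coordinate, split $L^2(\pi)$ into the constants and their complement. Let $F_j$ be the component of $F$ with exactly $j$ factors in the complement, and put $a_j=\|F_j\|$. Then $a_0=0$. Write $F_j=F_j^0+F_j^1+F_j^2$ according to how many of these factors are among the first two. By symmetry,

$$\|F_j^1\|^2=\frac{2j(N-j)}{N(N-1)}a_j^2,\qquad\|F_j^2\|^2=\frac{j(j-1)}{N(N-1)}a_j^2.$$

The self-adjoint operator $h_{12}$ annihilates $F_j^0$ and leaves the other coordinates alone. It therefore couples $F_j$ only to $F_{j-1},F_j,F_{j+1}$, and

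$$\langle F_j,h_{12}F_j\rangle\ge\langle F_j^1,h_{12}F_j^1\rangle\ge\lambda_+\|F_j^1\|^2,\qquad|\langle F_{j+1},h_{12}F_j\rangle|\le\|F_{j+1}^2\|\,\|F_j^1\|.$$

Here we used that $F_j^1$ has the form $u\oplus u$ when the other coordinates are fixed. Pairing $H_NF=\gamma F$ with $F_j$ gives, for $j\ge1$,

$$\gamma a_j^2\ge\lambda_+j(1-j/N)a_j^2-j\sqrt{2j/N}\,a_j(a_{j-1}+a_{j+1}).$$

For $1\le j\le\theta N$ we have $j/N\le\varepsilon/2$ and $\sqrt{2j/N}\le\varepsilon\lambda_+/8$, so $a_j\le(a_{j-1}+a_{j+1})/4$. Induction from $a_0=0$ gives $a_j\le a_{j+1}/3$ in this range. Hence $a_j\le3^{j-\theta N}$ for all $j$, and

$$\sum_j3^{-j}a_j^2\le\tfrac52\,3^{-\theta N}.$$

The squared norms $b_j^2$ of the corresponding components of $\Phi$ are the Binomial$(N,v)$ probabilities, so $\sum_j3^jb_j^2=(1+2v)^N$. By Cauchy–Schwarz,

$$|\langle\Phi,F\rangle|^2\le3e^{(2v-\theta)N}\le3e^{-\theta N/2}.\qquad\square$$

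The preceding propositions combine as follows.

**Theorem 3.6** *There is an absolute constant $C$ with the following property. Let $K$ be a $\pi^{\otimes2}$-reversible kernel on a finite space $E^2$ that commutes with the exchange, with $0\le K\le I$ and $\lambda_\times>0$.*

1. *If $0<\varepsilon<1$ and $N\ge C(L/(\varepsilon\lambda_\times))^8$, then $(1-\varepsilon)\lambda_+\le\gamma_N\le\lambda_+$.*
2. *For any $N$ with $\gamma_N>0$, and from any initial state, the unordered population is within total variation distance $1/4$ of equilibrium after time $t_0+(\beta+1)/\gamma_N$.*

*Proof.* Suppose that $\gamma_N<(1-\varepsilon)\lambda_+$, and take a corresponding eigenfunction of mean zero. For the stated $N$ we have $M\le4L^2\lambda_\times^{-1}\log N\le N/64$ and $\log(dN)\le2L\log N$. Propositions 3.3–3.5 and $\lambda_+\ge\lambda_\times$ then imply

$$\frac{\varepsilon^2\lambda_\times^3N}{256000}\le\log3+24L^2\lambda_\times^{-1/2}N^{1/2}(\log N)^{3/2}.$$

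This forces $N/(\log N)^3\le C'L^4\varepsilon^{-4}\lambda_\times^{-7}$ for an absolute $C'$, which is false if $C$ is large. The upper bound is Proposition 3.1.

For part 2, the density at time $t_0$ has norm at most $e^\beta$ by Proposition 3.3. Its distance from $1$ then decays at rate $\gamma_N$. □

### 3.4 Decomposable targets

We now take $K$ as in (1) and $\pi$ as in (2). Then

$$\Lambda(u)=(1-p_c)\mathcal E_P(u)+\tfrac{p_c}2\mathcal E_R(u\oplus u),\tag{5}$$

and, for $\|f\|=1$,

$$D(f)=\tfrac{1-p_c}2\bigl(1-(1-\mathcal E_P(f))^2\bigr)+\tfrac{p_c}2\mathcal E_R(f\otimes f).\tag{6}$$

The lower bounds below use only the matched moves, so they hold for both variants of $R$.

Call $P$ *single-site* if $P=n^{-1}\sum_jP_j$, where $P_j$ is lazy, reversible and changes only $x_j$. Put $\ell=2\max_t|B_t|$ in that case, and $\ell=m$ otherwise.

**Proposition 3.7** *We have*

$$\lambda_+\ge\frac{(1-p_c)\mu_+}{1+4\ell(1-p_c)/(\sigma p_c)}.$$

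*Proof.* Let $E_{\le i}$ and $E_{\ge l}$ be the conditional expectations given the coordinates in $B_1\cup\dots\cup B_i$ and in $B_l\cup\dots\cup B_m$, with $E_{\le0}$ the mean. For $l\le i+1$, (2) implies that they commute and that their product conditions on the common coordinates. For $u$ of mean zero, define

$$u_{ii}=E_{\ge i}(E_{\le i}-E_{\le i-1})u,\qquad u_{li}=(E_{\ge l}-E_{\ge l+1})(E_{\le i}-E_{\le i-1})u\quad(l<i).$$

These functions are orthogonal and sum to $u$, and $u_{li}$ depends only on $B_l\cup\dots\cup B_i$. Write $u=a+w$ with $a=\sum_iu_{ii}$, which is a sum of block functions.

The interaction across cut $t$ is

$$u^{(t)}=(I-E_{\ge t+1})(I-E_{\le t})u=\sum_{l\le t<i}u_{li}.$$

Therefore

$$\Gamma:=\sum_t\|u^{(t)}\|^2=\sum_{l<i}(i-l)\|u_{li}\|^2\ge\|w\|^2.$$

Given $x_{S_t}=y_{S_t}=s$, the four half-strings of the parents are independent. So $u(x)+u(y)-u(x')-u(y')$ has conditional second moment $4\,\mathbb E[|u^{(t)}|^2\mid s]$. The conditioning event has probability $\pi(s)^2\ge\sigma\pi(s)$, whence $\mathcal E_R(u\oplus u)\ge\sigma\Gamma/m$.

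We claim that $\mathcal E_P(w)\le\ell\Gamma/m$ and $\mu_+\le\ell/m$. For $\ell=m$ this follows from $0\le I-P\le I$. If $P$ is single-site, then $P_j$ fixes every $u_{li}$ that does not involve $x_j$, so

$$\mathcal E_P(w)\le\frac1n\sum_{l<i}|B_l\cup\dots\cup B_i|\,\|u_{li}\|^2\le\frac\ell n\Gamma.$$

A function of one coordinate shows that $\mu_+\le1/n$, and $m\le n$.

Put $g=\ell\Gamma/m$ and $\alpha=\sigma p_c/(2\ell)$. By (5), $\Lambda(u)\ge(1-p_c)\mathcal E_P(u)+\alpha g$. By the triangle and Cauchy–Schwarz inequalities,

$$\mu_+\|u\|^2\le\mathcal E_P(a)+g\le\bigl(\sqrt{\mathcal E_P(u)}+\sqrt g\bigr)^2+g\le\Bigl(\frac1{1-p_c}+\frac2\alpha\Bigr)\Lambda(u).\qquad\square$$

**Proposition 3.8** *We have $\lambda_\times\ge p_c(1-p_c)\bigl(\sigma\mu_\times/(128m)\bigr)^2$.*

*Proof.* Let $\|f\|=1$ and $v=\operatorname{Var}f>0$. Extend $\Psi=f\sqrt\pi$ by zero to all strings, and use the counting norm for it.

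Fix a cut $t$. For each possible value $s$ of $x_{S_t}$, view $\Psi$ as a matrix $\Psi_s$ indexed by the remaining coordinates on the two sides of the cut. Let $w_s$ be its squared Frobenius norm, and let $e_s=w_s-\|\Psi_s\|_{\mathrm{op}}^2$ be its squared distance from the matrices of rank at most one. Put $\eta_t=\sum_se_s$.

Expanding the square in the Dirichlet form of the matched moves at $t$ gives

$$D_t:=\tfrac12\sum_{x_{S_t}=y_{S_t}}|\Psi(x)\Psi(y)-\Psi(x')\Psi(y')|^2=\sum_s\bigl(w_s^2-\operatorname{Tr}(\Psi_s\Psi_s^*)^2\bigr)\ge\sum_sw_se_s.$$

By (6), $D(f)\ge p_c\sum_tD_t/(4m)$.

We claim that

$$\eta_t^2\le16vD_t/\sigma^2.\tag{7}$$

There are at most $1/\sigma$ values $s$, so $\eta_t^2\le D_t/\sigma$. This proves (7) if $v\ge\sigma/16$. Otherwise, comparison with $(\pi f)\sqrt\pi$ gives $\sqrt{w_s}\ge\sqrt{(1-v)\sigma}-\sqrt v\ge\sqrt\sigma/2$, so $\eta_t\le4D_t/\sigma$. The matrices of $(\pi f)\sqrt\pi$ have rank at most one, so also $\eta_t\le v$. Multiplying the last two bounds proves (7).

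With $\xi=D(f)/v$, Cauchy–Schwarz and (7) yield

$$\eta:=\sum_t\eta_t\le(8m/\sigma)\,v\sqrt{\xi/p_c}.$$

Let $\Pi_t$ be the orthogonal projection that, for each $s$, projects the coordinates to the right of $B_t$ onto a leading singular direction of $\Psi_s$. (For impossible $s$, choose any direction.) Then $\|\Psi-\Pi_t\Psi\|^2=\eta_t$. For any orthogonal projection $\Pi$ and any vector $\Psi'$,

$$\|\Psi-\Pi\Psi'\|^2\le\|\Psi-\Pi\Psi\|^2+\|\Psi-\Psi'\|^2.$$

Hence $\Pi_{m-1}\cdots\Pi_1\Psi$ is within $\sqrt\eta$ of $\Psi$.

Applying $\Pi_1$ splits off a factor depending on $B_1$, and leaves a factor depending on $B_2\cup\dots\cup B_m$. Then $\Pi_2$ acts only on the latter and splits off a factor depending on $B_2$, and so on. Dividing by $\sqrt\pi$ on $E$, we obtain a product of block functions $\varphi$ with $\|f-\varphi\|^2\le\eta$.

Since $\mu_\times\operatorname{Var}\varphi\le\mathcal E_P(\varphi)$ and $\mu_\times\le1$, the triangle inequality gives $\sqrt{\mu_\times v}\le\sqrt{\mathcal E_P(f)}+2\sqrt\eta$. By (6), $\mathcal E_P(f)\le2D(f)/(1-p_c)$. Thus

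$$\mu_\times\le\frac{4\xi}{1-p_c}+\frac{64m}\sigma\sqrt{\xi/p_c}.$$

One of the two terms is at least $\mu_\times/2$, and either case gives the claim. □

We can now state the building block theorem.

**Theorem 3.9** *Let $\pi$ be decomposable as in (2), and let $P$ be any lazy reversible mutation kernel.*

1. *With matched crossing-over, $\gamma_N\le(1-p_c)\min\{\mu_+,N\mu_\times\}$ for every $N$.*
2. *With matched or unrestricted one-point crossing-over, suppose that $\mu_\times>0$, $0<\varepsilon<1$ and*
$$N\ge C\left(\frac{Lm^2}{\varepsilon\,p_c(1-p_c)\,\sigma^2\mu_\times^2}\right)^8,$$
*where $C$ is an absolute constant. Then*
$$\frac{\gamma_N}{1-p_c}\ge\frac{(1-\varepsilon)\,\mu_+}{1+4\ell(1-p_c)/(\sigma p_c)}.$$

*Proof.* Matched moves preserve $u\oplus u$ and $\varphi\otimes\varphi$ for the functions in (3). So part 1 follows from (5), (6) and Proposition 3.1. Part 2 combines Theorem 3.6 with Propositions 3.7 and 3.8. □

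The ratio $\gamma_N/(1-p_c)$ is the gap per mutation step. For matched crossing-over and $N$ as in part 2, it lies between $(1-2\varepsilon)\mu_+$ and $\mu_+$ once $(1-p_c)/p_c\le\varepsilon\sigma/(4\ell)$. For single-site mutation, with $p_c$ fixed and block sizes and $1/\sigma$ bounded, it is within a constant factor of $\mu_+$. Part 1 shows that a population of order at least $\mu_+/\mu_\times$ is necessary to reach this speed.

Approximately decomposable targets follow by comparison. Suppose that $P$ and $R$ are Metropolis kernels with fixed symmetric proposals, and that $\pi$ is changed by a pointwise factor within $e^{\pm b}$. Then $\lambda_+$ and $\lambda_\times$ change by at most a factor $2e^{4b}$, as one sees by comparing the Dirichlet forms, norms and variances term by term.

## 4 Relationship with earlier work

Related samplers include evolutionary Monte Carlo [7] and replica cluster moves [8]. In optimization, crossing-over is known to give exponential gains on constructed functions [9]. Those algorithms use selection and do not preserve a target distribution. We know of no earlier proof of an exponential gain for the algorithm of [1].

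The infinite-population limit of (1) is a symmetric quadratic system of the kind studied in [10]. Simulating such systems is PSPACE-complete in general [11]. Convergence rates have been obtained for the Ising model at high temperature [12] and for the hard-core model below the critical density [13], the latter also for finite populations. Exact gaps are known for the Kac walk, and general lower bounds follow from the three-particle gap when it is large enough [14, 15]. The conclusion of Theorem 3.6 resembles Bogoliubov's description of the low spectrum of a mean-field Bose gas [16], where the one-particle problem is fixed as $N\to\infty$. The point here is that $N$ may be polylogarithmic in the size of the state space.

Several of the tools have precedents. Proposition 3.2 uses the conditioning argument of correlation rounding and of information-theoretic de Finetti theorems [17, 18]; see [19] for a version for nonnegative tests. The sum $Z_j$ in Proposition 3.4 is, up to normalization, the acceptance probability in the product test of Harrow and Montanaro [20]. The successive projections in Proposition 3.8 are those of the tensor-train approximation [21]. Proposition 5.2 below is a path comparison in the manner of [22].

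The bottleneck in Proposition 5.1 is known as arm retraction in polymer physics [23], and it was analyzed for constrained spin chains in [24]. What is new in Section 5 is that crossing-over removes it.

## 5 A model system

In the first simulation of [1], the target is uniform on bit strings and mutation flips one bit. The slowest mode is then already additive, so crossing-over cannot increase the gap. The gain observed there concerns higher-order correlations. We now give a system whose slowest mode is far from additive.

Fix a connected $(r-1)$-regular graph $G$ with $r\ge4$, girth at least 5, diameter $\kappa$ and a base vertex $o$. A *walk* either pauses or moves along an edge at each step. Let $\pi$ be uniform on the $r^n$ walks $x_0=o,x_1,\dots,x_n$. It is decomposable with blocks $\{t-1,t\}$, and $\sigma\ge r^{-\kappa}$.

With probability $1/2$, the mutation $P$ picks a site and a vertex uniformly, and makes the change if the result is a walk. The kernel $R$ is one-point crossing-over, in either variant. In this section, constants depend on $G$, on $p_c$ and on the parameter $k$ below.

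A closed walk is *trivial* if it can be erased by deleting pauses and backtracks. Every closed walk shorter than the girth is trivial.

### 5.1 Mutation alone

**Proposition 5.1** *If the girth exceeds $2k+2$, then every $\pi$-reversible kernel that changes at most $k$ letters has gap at most $Ce^{-cn}$.*

*Proof.* Lift walks to the universal covering tree, starting at its root. A run of changed letters between two unchanged ones forms, with the old run, a closed walk of length at most $2k+2$. So the lifts agree at all unchanged sites, and the lifted end point moves by at most $2k$.

Let $A$ be the event that this end point lies in a given branch at the root. A move can leave $A$ only from within distance $2k$ of the root. The distance of the lifted walk from the root has drift at least $(r-3)/r$, so this has probability at most $Ce^{-cn}$ by Azuma's inequality. By symmetry, $\pi(A)\to1/(r-1)$. Use the indicator of $A$ as a test function. □

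Metropolis coupling [25] does not help. Every tempered version of $\pi$ equals $\pi$, and swapping individuals does not change the number of them in $A$.

### 5.2 Mutation with crossing-over

**Proposition 5.2** *For every $N\ge2$, we have $\gamma_N\ge cn^{-6}$.*

*Proof.* Let $F$ be any function on $E^2$ and put $\mathcal E=\langle F,hF\rangle$. Let $X,Y$ be independent infinite random walks from $o$, and regard $F$ as a function of their first $n$ steps.

An *edit* replaces a given segment, at a given time in one walk, by another given segment with the same end points. The two lengths may differ, but they are bounded by a constant. The edit is defined on the event that the first segment occurs. An exchange of tails at a given time, defined when the walks meet at that time, also counts as an edit. The *cost* of an edit is the integral of the squared change in $F$ over the event on which it is defined.

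An edit is injective and changes probabilities by a bounded factor. So, up to constants, cost bounds are preserved by inversion, by boundedly many compositions, by division into boundedly many cases, and by starting from a law of bounded density.

*Step 1: trivial loops.* Changing one letter or exchanging tails costs $O(n\mathcal E)$. Indeed, these are moves of $P$ and $R$, and $I-P\otimes P$ dominates both $I-P\otimes I$ and $I-I\otimes P$. Moreover, the costs of all letter changes at sites $1,\dots,n$ sum to $O(n\mathcal E)$.

Let $\iota_j$ insert a pause after time $j$. The first $n$ steps of $\iota_jX$ and $\iota_{j+1}X$ differ only at site $j+1$, and $\iota_n$ does not affect $F$. On walks of length $n$, the map $\iota_j$ is at most $r$-to-one. Telescoping and Cauchy–Schwarz show that inserting a pause costs $O(n^2\mathcal E)$. A backtrack is obtained from two pauses by changing one letter. Hence any bounded trivial loop can be inserted or deleted at cost $O(n^2\mathcal E)$.

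*Step 2: arbitrary loops.* For each vertex $a$, fix a walk $\tau_a$ of length $\kappa$ from $a$ to $o$. Let $z$ be a bounded loop at $o$, and let $z_0$ consist of $|z|$ pauses. Let $X^j$ be $X$ with $\tau_{X_j}z\tau_{X_j}^{-1}$ inserted at time $j$. We pass from $(X^j,Y)$ to $(X^{j+1},Y)$ by storing $z$ in the second walk:

1. Insert the trivial loop $\tau_{Y_j}z_0\tau_{Y_j}^{-1}$ into the second walk at time $j$.
2. Exchange tails at times $j+\kappa$ and $j+\kappa+|z|$, when both walks are at $o$. This swaps $z$ and $z_0$.
3. Delete the now trivial loop from the first walk, and insert $\tau_{X_{j+1}}z_0\tau_{X_{j+1}}^{-1}$ at time $j+1$. Insert a pause into the second walk at time $j$.
4. Swap $z$ and $z_0$ back by two exchanges of tails, and delete the trivial loop left in the second walk.

This costs $O(n^2\mathcal E)$. Since $F(X^n,Y)=F(X,Y)$, telescoping shows that passing from $X$ to $X^j$ costs $O(n^4\mathcal E)$.

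Any bounded loop $v$ at $a$ can therefore be inserted at this cost: take $z=\tau_a^{-1}v\tau_a$ and delete the trivial parts. To replace a segment $s$ by $s'$, insert $s's^{-1}$ before it and delete $s^{-1}s$. So every edit costs $O(n^4\mathcal E)$.

*Step 3: resampling.* Let $X'$ be a third independent walk. Let $Z^j$ follow $X'$ up to time $j$, then $\tau_{X'_j}\tau_{X_j}^{-1}$, and then the steps of $X$ after time $j$. Its law has density at most $r^{2\kappa}$. The walks $Z^j$ and $Z^{j+1}$ differ by an edit, as do $X$ and $Z^0$. The first $n$ steps of $Z^n$ are those of $X'$. Consequently,

$$\mathbb E|F(X,Y)-F(X',Y)|^2\le Cn^6\mathcal E.$$

Apply this to a symmetric function on $E^N$ with the other individuals fixed. The Efron–Stein inequality and (4) give $\operatorname{Var}F\le Cn^6\langle F,H_NF\rangle$. □

**Proposition 5.3** *We have $\mu_+\ge cn^{-3}$ and $\lambda_+\le Cn^{-3}$.*

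*Proof.* Take a sum of block functions with mean zero. By the Markov property, its martingale decomposition has the form $u=\sum_{j=1}^ng_j(x_{j-1},x_j)$. Here $g_j(a,\cdot)$ is defined for the vertices $a$ reachable at time $j-1$, and has mean zero over the $r$ possible steps from $a$.

Let $s_j$ be the largest change in $u$ under a mutation at site $j$. This change depends only on $x_{j-1},x_j,x_{j+1}$ and the new letter, and each possible local pattern has probability at least $c$. So $\sum_js_j^2\le Cn\,\mathcal E_P(u)$. Also $g_n=O(s_n)$.

Put $e_j(a)=g_j(a,a)$, and let $Q$ be the transition matrix of the walk. For $j<n$, comparing the patterns $(a,a,b)$ and $(a,b,b)$ gives

$$g_j(a,b)=g_{j+1}(a,b)+e_j(a)-e_{j+1}(b)+O(s_j).\tag{8}$$

Averaging over $b$ yields $e_j=Qe_{j+1}+O(s_j)$. All entries of $Q^\kappa$ are at least $r^{-\kappa}$, so the oscillation $\omega_j$ of $e_j$ satisfies

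$$\omega_j\le(1-r^{-\kappa})\,\omega_{j+\kappa}+O(s_j+\dots+s_{j+\kappa-1}),$$

where terms with index above $n$ are zero. Thus $\sum\omega_j\le C\sum s_j$.

By (8), $g_j-g_{j+1}=O(\omega_{j+1}+s_j)$ on the domain of $g_j$. Hence $\max|g_j|\le C\sum_is_i$, and

$$\operatorname{Var}u\le Cn\Bigl(\sum_is_i\Bigr)^2\le Cn^3\mathcal E_P(u).$$

For the upper bound, orient a cycle of $G$. Let $\chi(a,b)$ be $1$ for steps along it, $-1$ for steps against it, and $0$ otherwise. Put $u=\sum_j(n-j)\chi(x_{j-1},x_j)$. The terms are martingale differences, so $\operatorname{Var}u\ge cn^3$. The sum of $\chi$ over a closed walk of length at most four vanishes. Hence a mutation changes $u$ by at most 2, and every accepted crossing preserves $u\oplus u$. By (5), $\Lambda(u)\le2$. □

**Theorem 5.4** *Let $G$ be a fixed connected regular graph of degree at least 3 and girth at least 5. Let $\pi$ be uniform on lazy walks of length $n$ from $o$, and fix $0<p_c<1$.*

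1. *Single-site mutation alone, or with Metropolis coupling, has gap at most $Ce^{-cn}$.*
2. *With one-point crossing-over, $cn^{-6}\le\gamma_N\le Cn^{-3}$ for every $N\ge2$. The population mixes in $O(n^{14}\log N)$ generations from any initial state.*
3. *If $N\ge Cn^{56}$, then $cn^{-3}\le\gamma_N\le Cn^{-3}$.*

*Proof.* Part 1 is Proposition 5.1 with $k=1$, together with the remark after it. The gap bounds in part 2 are Propositions 5.2, 5.3 and 3.1. We have $L=O(n)$ and $\lambda_\times\ge\gamma_2/2\ge cn^{-6}$, so Theorem 3.6 gives the mixing time. Propositions 3.7 and 5.3, with $\ell=4$, give $\lambda_+\ge cn^{-3}$. Part 3 then follows from Theorem 3.6 with $\varepsilon=1/2$. □

By Section 2, the synchronous algorithm of [1] with $N=2$ or $N=4$ also has gap at least $cn^{-6}$. By Proposition 5.1, on a graph of large girth no reversible mutation of a prescribed bounded number of letters can replace the crossing-over. This target is of course easy to sample directly. The theorem separates general-purpose samplers that only evaluate $\pi$ at proposed points.

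## 6 Conclusions

For finite decomposable targets, the building block hypothesis has an exact counterpart in MCMC. With matched crossing-over, sums of block functions set the speed that a large population attains, and products of block functions control how large the population must be. The gain over mutation alone can be exponential, even with two individuals.

The exponents in the population bounds have not been optimized and are far from practical sizes. The exact constant in Theorem 3.6 is proved for pairwise updates, and it transfers to synchronous generations only up to a factor $N/2$. Sharp population thresholds and continuous state spaces remain open.
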